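# Machine Coaching by Debriefing: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that the advice protocol of machine coaching [Michael, 2019] admits an efficient conformant learner. The learner handles any priority relation and any tie-breaking, and its hypotheses run in polynomial time. It asks only about contexts drawn from the distribution, but it asks follow-up questions after a mistake.

The original theorem also claims that one question per drawn context suffices. We prove this under three conditions: the coach uses the protocol's clauses in their listed order, the learner knows a bound on the size of the coach's knowledge base, and the hypothesis may be slow to evaluate. If one-way functions exist, the claim is false when any one of these conditions is dropped.

## 1 Revisiting the Guarantee of Machine Coaching

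In machine coaching, a machine shows the rules behind its decisions, and a human coach objects to whatever is wrong with them. The formal support for this paradigm is Theorem 4.3 of Michael [2019]. For linearly ordered knowledge bases, it asserts that an efficient learner can come to satisfy the coach on most inputs, and that it can do so even when restricted to passively drawn inputs.

The only earlier proof we know is the sketch in that paper. It rests on two auxiliary theorems about grounded models, and on a learner that gives each advised rule top priority. Section 2 shows that this learner can fail on a knowledge base of eight rules.

Our proof uses neither auxiliary theorem and maintains no priority order. The learner keeps a list of true statements about the coach's knowledge base. Each mistake yields a new statement, and there are only quadratically many. This proves the first assertion in full, without assuming a linear order (Theorem 4.1). It also proves the second if passivity means never inventing an input.

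Michael's definition, however, allows only one question per passive draw. In that strict sense we prove the second assertion under the three conditions of the abstract (Theorem 4.2). This falls short of a strictly passive learner with a fast hypothesis. Theorem 5.1 shows that, with arbitrary tie-breaking, there is no such efficient learner if one-way functions exist.

## 2 Machine Coaching via Promotion

It is instructive to see why promoting advised rules is not enough. (The terms used here are defined in Section 4.) A user decides when to mute a phone by the following rules, listed from strongest to weakest:

| | | | |
|---|---|---|---|
| r₁ | meeting ⇝ ¬lunch | r₅ | meeting ⇝ mute |
| r₂ | lunch ⇝ ¬meeting | r₆ | spouse ⇝ ¬mute |
| r₃ | double-booked ⇝ meeting | r₇ | work ⇝ mute |
| r₄ | double-booked ⇝ lunch | r₈ | call ⇝ ¬mute |

Two contexts are equally likely. In x = {call, work, spouse}, rule r₆ is unattacked and defends r₈ against r₇, so the user accepts {r₆, r₈}. In x′ = x ∪ {double-booked}, the meeting and the lunch are in a standoff. Every argument that uses a rule is attacked by another such argument, so the user accepts no rule. The protocol permits these answers:

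| Prediction | Answer in x | Answer in x′ |
|---|---|---|
| ∅ | incomplete r₈ | ✓ |
| {r₇} | incomplete r₈ | indefensible {r₆} |
| {r₈} | incomplete r₆ | indefensible {r₇} |
| {r₆, r₈} | ✓ | indefensible {r₇} |

The sketched learner first acquires r₈, and never discards it. Under any priorities on a subset of {r₆, r₇, r₈} containing r₈, its prediction is one of these four. Indeed, accepting r₇ excludes the other two rules, and accepting r₆ leaves r₈ defended.

The learner therefore never hears of r₁, …, r₅. It predicts the same rules in x and x′, and errs with probability at least 1/2 forever.

One well-chosen question exposes the missing knowledge. If the machine predicts {r₆} in x′, the only permitted answer is the counterargument {r₃, r₅}. Our proof makes this move systematic.

## 3 Machine Coaching as Query Learning

The framework is due to Michael [2019], who builds on his earlier work [2017], on grounded semantics [Dung, 1995], and on PAC learning [Valiant, 1984]. Markos et al. [2022] evaluate it empirically.

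Several of our ingredients are classical. Questioning an oracle to locate a faulty step is the idea of algorithmic debugging [Shapiro, 1983]. Our hypothesis resembles the alternating fixpoint of Van Gelder [1993], and the passage from a mistake bound to a PAC guarantee is that of Angluin [1988]. Theorem 4.2 uses Occam's razor [Blumer et al., 1987] and defers the search for a consistent hypothesis until evaluation. This is a known loophole, usually closed by requiring fast evaluation [Kearns and Vazirani, 1994].

Dasgupta and Luby [2017] also study an expert who chooses arbitrarily which error to correct. They bound the number of rounds for a learner that can find consistent hypotheses, whereas the obstacle here is computational. Pseudorandom functions are a standard source of such obstacles [Valiant, 1984; Goldreich et al., 1986]. Angluin and Kharitonov [1995] use secrets to make queries useless, and Joshi et al. [2025] separate learning from intermediate steps from learning from final answers.

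## 4 Towards a Short Proof of Conformant Learnability

A *literal* is an atom or its negation, and these two *conflict*. A *context* x is a set of literals with no conflicts. A *rule* φ ⇝ τ has a finite conjunction of literals as its body and a literal as its head. Rules conflict when their heads do. A *knowledge base* κ = ⟨ϱ, ≻⟩ is a finite set of rules with an irreflexive, antisymmetric priority relation on conflicting pairs.

We say that q *beats* r if they conflict and r ≻ q does not hold. A rule is *barred* in x if its head conflicts with a literal of x.

Fix x. An *argument* for τ under a rule set S is a minimal set of literals from x and rules from S that yields τ by modus ponens. Unless it is the single literal τ, it has exactly one rule with head τ, its *crown*. By minimality, each literal it uses has a single source. Its rules can thus be listed in firing order, and each crowns a subargument whose other rules come earlier.

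An argument for τ *attacks* a rule r whose head conflicts with τ if τ ∈ x or its crown beats r. It then attacks every argument containing r. The *grounded model* is built from the arguments under ϱ by repeatedly *accepting* one whose attackers are all attacked by arguments accepted earlier. Let G = G_κ(x) be the set of rules that occur in accepted arguments.

Let U(S) be the set of rules that occur in arguments under S. Say that r *extends* S if r ∉ S and r ∈ U(S ∪ {r}). Three observations follow from these definitions.

**(A)** Single literals have no attackers, so they are accepted and no rule of G is barred. A subargument has no more attackers than the whole, so each rule of G crowns an accepted argument. Hence, if a rule is barred or is beaten by a rule of G, an accepted argument attacks it.

**(B)** U is monotone, U(U(S)) = U(S) ⊆ S, and U(G) = G. Also, U is computable in polynomial time. Indeed, r ∈ S lies in U(S) exactly when its body follows from x and S after we delete its head from x and all rules with that head from S. (For the "if" direction, add r to a minimal derivation of its body.)

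**(C)** If an argument has a rule outside S, the first such rule in firing order extends S.

A *coach* for κ is a function that answers a context x and a predicted rule set y by one of these clauses:

- *unrecognized r*, for some r ∈ y \ ϱ;
- *superfluous r*, for some r ∈ y \ U(y);
- *incomplete r*, for some r ∈ G that extends y;
- *indefensible α*, giving the rules of an argument α under ϱ that attacks an argument under y and is attacked by no accepted argument;
- ✓, if none of the above applies.

Ties are broken arbitrarily. A coach is *ordered* if it always uses the first applicable clause, with ties inside that clause still arbitrary. We measure a coach by the length s, in bits, of its knowledge base, and write t = |ϱ| ≤ s.

**Definition 4.1** (after Michael [2019]). A *conformant learner* receives ε, δ ∈ (0, 1]. It repeatedly draws a context from an unknown distribution D, or chooses one, and obtains the coach's answer to a prediction. With probability at least 1 − δ, it returns a hypothesis h such that h(x) earns ✓ with probability at least 1 − ε over x ∼ D. It is *efficient* if it runs in time polynomial in 1/ε, 1/δ, s and the context size n. It is *strictly passive* if it asks one question per draw and no others.

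Both of our learners rest on one lemma.

**Lemma 4.1** *Let y ⊆ ϱ and U(y) = y. The first two clauses do not apply to y. The third applies exactly when G ⊈ y. The fourth applies exactly when y ⊈ G, and the rule attacked then lies in y \ G. In particular, G earns ✓.*

**Proof:** The first claim is immediate. The third clause names a rule of G \ y. Conversely, if G ⊈ y, then (C) applied to an accepted argument gives a rule of G that extends y.

An argument that attacks a rule of G attacks an accepted argument, so it is itself attacked by an accepted argument. The fourth clause therefore concerns only rules of y \ G. Conversely, an argument under y that contains such a rule is not accepted, so it has an attacker that no accepted argument attacks. □

**Theorem 4.1** *There is an efficient conformant learner for all coaches of all knowledge bases. It needs no bound on s, and its hypotheses can be evaluated in polynomial time. It asks only about drawn contexts, with at most (t² + t)(t + 2) follow-up questions in total.*

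**Proof:** The learner keeps a *notebook* K, initially empty, of true statements about rules of ϱ. They have the forms "r is a rule", "q beats r" and "q does not beat r". There are t² + t such true statements.

*The hypothesis.* Given x, call a rule *available* if K lists it as a rule and it is not barred. Relative to a set S:

- an available rule q is *safe* if K says, of every g ∈ S, that g does not beat q;
- a rule r is *blocked* if K says that it is beaten by the crown of some argument under the safe rules.

To compute h_K(x), start from S = ∅. While some available, unblocked rule extends S, add the first such rule. Then output S. By (B), this takes polynomial time.

*The debriefing.* Suppose that h_K(x) does not earn ✓, so that h_K(x) ≠ G. The learner first finds G by predicting ∅ and adding each advised rule to its prediction. By Lemma 4.1, the answers are "incomplete" until the prediction is G, and then ✓. In each of the two possible cases, the notebook now grows.

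*Case 1: h_K(x) ⊈ G.* Let r be the first rule added outside G, and let S ⊆ G be the set it was added to. Then r extends G, and the learner predicts G ∪ {r}. By Lemma 4.1, the answer is an argument α that attacks r and is attacked by no accepted argument. Since r is not barred, α has a crown c that beats r. The learner recognizes c as the only rule of α that conflicts with r. By (A), no rule of α is barred or is beaten by a rule of G.

The learner records the rules of α, that no rule of G beats any of them, and that c beats r. Had all this been in K already, the rules of α would have been safe relative to S, and r would have been blocked. So some statement is new.

*Case 2: S = h_K(x) is a proper subset of G.* Let β be the first accepted argument with a rule outside S. By (C), some rule r of β extends S, and by (A) it is not barred.

Suppose that r is blocked. Then an argument under the safe rules attacks β, so one of its rules q is attacked by an argument accepted before β. Since q is not barred, that earlier argument has a crown that beats q. This crown lies in S by the choice of β, contradicting the safety of q.

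So r is not blocked, and it was left out only because K does not list it. The learner records the rules of G, and "r is a rule" is new.

*Stopping.* There are thus at most t² + t debriefings, each of at most t + 2 questions. The learner returns its i-th hypothesis once it earns ✓ on ⌈(i + ln(1/δ))/ε⌉ consecutive fresh draws. If that hypothesis has error above ε, it passes with probability at most δe⁻ⁱ. These bounds sum to less than δ. □

Without follow-up questions, the learner can still extract one bit about G from each draw.

**Theorem 4.2** *For ordered coaches of arbitrary knowledge bases, there is an efficient, strictly passive conformant learner that is given an upper bound s on the size. Its hypothesis is the function G_κ′ of some knowledge base κ′, presented as a program that may take exponential time.*

**Proof:** To *test* a set S ⊆ ϱ, draw x and predict U(S). By Lemma 4.1 and (B), an ordered coach answers "incomplete" exactly when G ⊈ S. The rule it names extends U(S), so it lies outside S.

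The learner keeps a set R ⊆ ϱ, initially empty, and works in phases. In a phase it tests R, and each set R \ {r} with r ∈ R, on

m = ⌈((s + 1)/ε) · ln((s + 1)2^(s+1)/δ)⌉

draws each, recording the outcomes. If a rule outside R is named, it adds that rule to R and starts a new phase. There are at most s + 1 phases. When a phase is completed, the learner returns this program: *find the first knowledge base κ′ of at most s bits that agrees with the outcomes of this phase, and output G_κ′(x).* Such a κ′ exists, since κ is one.

Fix a phase and a knowledge base κ′ with Pr[G_κ′(x) ≠ G_κ(x)] > ε. Whenever these two sets differ, some test on x either names a new rule or contradicts κ′. If either set is not contained in R, take the test R. Otherwise take R \ {r}, with r in their symmetric difference.

One of the at most s + 1 tests therefore does this with probability above ε/(s + 1). So the phase is completed with κ′ uncontradicted with probability at most e^(−εm/(s+1)). A union bound over the phases and the fewer than 2^(s+1) knowledge bases gives failure probability at most δ. □

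## 5 Further Limits and Considerations

It remains to explain why Theorem 4.2 has its three conditions. We use one published result [Goldreich et al., 1986; Håstad et al., 1999]. If one-way functions exist, there is a polynomial-time computable family F_k : {0,1}^ℓ → {0,1}^ℓ, with k ∈ {0,1}^ℓ, that is *pseudorandom*. This means that every probabilistic polynomial-time oracle algorithm has negligible advantage in distinguishing F_k, for uniform k, from a uniformly random function.

**Theorem 5.1** *Assume that one-way functions exist. Even for linearly ordered knowledge bases, there is no efficient, strictly passive conformant learner in any of these settings:*

1. *coaches are ordered and s is given, but hypotheses must be evaluable in polynomial time;*
2. *coaches are ordered and hypotheses are unrestricted, but no bound on s is given;*
3. *s is given and hypotheses are unrestricted, but coaches need not be ordered.*

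**Proof:** We hide a circuit behind the standoff of Section 2.

*The knowledge base.* Take a function Φ : {0,1}^ℓ → {0,1}^ℓ, computed by a circuit of AND and OR gates over the input literals. Take also a uniformly random subset π of a set V of ℓ fresh atoms.

The *public* rules are r₁, …, r₄ and, for each i ≤ ℓ, copies r₆ⁱ, r₇ⁱ, r₈ⁱ with mute replaced by muteᵢ. The *secret* rules are:

- a ∧ b ⇝ g, for each AND gate g with inputs a, b;
- a ⇝ g and b ⇝ g, for each OR gate g with inputs a, b;
- r₅ⁱ : o ⇝ muteᵢ, where o is the i-th output.

Add meeting and the atoms of π to the body of every secret rule. Gate rules conflict with nothing, and the other rules are ranked by subscript as before. The context x_z consists of x′, V and literals encoding a uniform z ∈ {0,1}^ℓ. Thus r₅ⁱ occurs in an argument exactly when Φᵢ(z) = 1.

*Its grounded model.* No argument using r₃ or r₄ is accepted. If the first one accepted used r₃, it would need an earlier defence against the argument with rules {r₄, r₂}, all of whose attackers use r₃. The case of r₄ is symmetric. This excludes r₁, r₂ and all secret rules as well. Hence no accepted argument attacks r₆ⁱ, and r₇ⁱ is never accepted.

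If Φᵢ(z) = 0, then r₆ⁱ is unattacked and defends r₈ⁱ. If Φᵢ(z) = 1, an argument crowned by r₅ⁱ attacks both, and all of its attackers use r₄. Therefore

G = {r₆ⁱ, r₈ⁱ : Φᵢ(z) = 0}.

When Φᵢ(z) = 1, the argument with rule r₇ⁱ is an indefensible attack on r₈ⁱ, since only r₆ⁱ beats r₇ⁱ.

*The coach.* Say that y *spells* the string whose i-th bit is 0 exactly when r₈ⁱ ∈ y. If y does not spell Φ(z), the third or fourth clause applies, so y cannot earn ✓. For such y, define the *stock answer* as the first available of the following, breaking ties lexicographically:

- unrecognized, for a non-public rule of y;
- superfluous, for a rule of y \ U(y);
- incomplete, for a missing r₆ⁱ or r₈ⁱ with Φᵢ(z) = 0;
- indefensible {r₇ⁱ}, for an i with r₈ⁱ ∈ y and Φᵢ(z) = 1.

One of these is always available. The stock answer is computable in polynomial time from z, y and Φ(z), without π. When y also contains no secret rule, an ordered coach may give this answer, and ours does. Otherwise it gives the lexicographically first answer permitted to an ordered coach.

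*The simulation.* Suppose that a learner exists, and set ε = δ = 1/4. Let T = poly(ℓ) bound its running time when Φ = F_k. Where s is given, use a common polynomial bound for all k and π.

With oracle access to Φ, simulate the learner for T steps using stock answers, and abort if a prediction spells Φ(z). For uniformly random Φ, an abort has probability at most (T² + T)2^(−ℓ), since Φ(z) is unpredictable unless z repeats. By pseudorandomness, an abort is also negligibly likely for Φ = F_k.

The simulation is independent of π. So it produces a rule whose body meets V in exactly π with probability at most T·2^(−ℓ). For both kinds of Φ, then, the real and simulated runs agree for T steps except with negligible probability.

Let E be the event that the simulated learner returns a hypothesis whose prediction on a fresh x_z spells Φ(z). For uniformly random Φ, Pr[E] is negligible, however slow the hypothesis is.

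*Setting 1.* For Φ = F_k, the learner's guarantee gives Pr[E] ≥ (3/4)² − o(1). The event E can be tested in polynomial time, contradicting pseudorandomness.

*Setting 2.* For Φ = F_k, the simulated learner halts within T steps with probability at least 3/4 − o(1). Halting can be tested, so the same holds for uniformly random Φ. But every Φ has a circuit, and so defines a coach. The learner receives no size bound, and must succeed against that coach with probability at least 3/4. Hence Pr[E] ≥ (1/2)(3/4) − o(1) for uniformly random Φ, a contradiction.

*Setting 3.* Take Φ = F_k, and add one more secret rule, whose body consists of call and the atoms of π and whose head is a fresh atom u. This rule is always in G. The stock answers remain permitted, because the coach need not be ordered, so the real and simulated runs agree as before.

A prediction that earns ✓ contains the new rule and no other rule with head u, so it determines π. The simulated hypothesis is independent of π, and so earns ✓ on a fresh draw with probability at most 2^(−ℓ). The real one must do so with probability at least (3/4)², a contradiction. □

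Two questions remain open here. The hypothesis of Theorem 4.1 is a list of rules and comparisons with its own evaluation procedure, and we do not know whether an efficient learner can always return an explicit knowledge base instead. Also, Theorem 5.1 relies on a coach who keeps raising unhelpful objections. It would be useful to know which natural tie-breaking conventions allow strictly passive learning with fast hypotheses.
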